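# Certifying consistent scenario decisions without computing their complexity

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a consistent decision map applied to $N$ i.i.d. scenarios, Garatti and Campi proved that the risk exceeds $\epsilon(s_N^*)$ with probability at most $\beta$, where the complexity $s_N^*$ is the size of a smallest support set. In degenerate problems $s_N^*$ is NP-hard to compute, so one settles for an upper bound on it, and hence for a weaker certificate. We show that $s_N^*$ can be replaced by a *lower* bound, with the same function $\epsilon$ and the same $\beta$. The new statistic is computed with $O(N^7/\beta)$ calls to the decision map, following a plan of deletions fixed in advance. Every plan gives a valid certificate. All but a fraction $e^{-N}$ of the plans give a statistic that is at most $s_N^*$ on every sample, and it can be far smaller. We also prove that no black-box procedure with these guarantees can reduce the exponent of $1/\beta$ while remaining polynomial in $N$.

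*Keywords:* Scenario Approach, Risk Certification, Degeneracy, Sample Compression, Query Complexity.

## 1. INTRODUCTION AND PROBLEM STATEMENT

In the scenario approach, one sample serves both to make a decision and to assess its reliability. The first guarantees concerned convex programs and depended on the number of variables, Calafiore and Campi (2006); Campi and Garatti (2008). The wait-and-judge theory replaced this number with the number of scenarios needed to reproduce the solution, Campi and Garatti (2018); Garatti and Campi (2019). Its non-degeneracy hypothesis was removed in Garatti and Campi (2021), whose main theorem we strengthen here.

We adopt the framework of that paper. Decisions belong to a set $\mathcal Z$, and scenarios $\delta_1,\delta_2,\dots$ are i.i.d. elements of a probability space $(\Delta,\mathcal D,\mathbb P)$ with $\mathbb P$ unknown. Each $\delta$ specifies a set $\mathcal Z_\delta\subseteq\mathcal Z$ of suitable decisions. Maps $M_m:\Delta^m\to\mathcal Z$, $m\ge0$, produce the decisions $z_m^*=M_m(\delta_1,\dots,\delta_m)$. All events considered are assumed measurable.

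*Assumption 1.* (**consistency**). For all $m,n\ge0$ and all $\delta_1,\dots,\delta_{m+n}$:

(i) $M_m$ is invariant under permutations of its arguments;

(ii) if $z_m^*\in\mathcal Z_{\delta_{m+i}}$ for every $i=1,\dots,n$, then $z_{m+n}^*=z_m^*$;

(iii) otherwise, $z_{m+n}^*\ne z_m^*$. □

*Example 1.* (**finite catalogs**). Designs $1,\dots,p+1$ are listed by increasing cost. A scenario rules out a subset of $\{1,\dots,p\}$, and the decision is the cheapest design that no scenario rules out. Further scenarios change the decision exactly when one of them rules it out, so Assumption 1 holds. □

*Example 2.* (**hull maps**). Let $\Delta$ be finite, let $\mathcal Z$ consist of its subsets, and put $\mathcal Z_\delta=\{z:\delta\in z\}$. Let $\mathcal C\subseteq\mathcal Z$ contain $\Delta$ and be closed under intersection. The *hull map* of $\mathcal C$ returns the smallest member of $\mathcal C$ that contains the scenarios. It is consistent, because the hull changes exactly when a point outside it is added. □

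Fix the sample size $N\ge2$ and write $[N]=\{1,\dots,N\}$. For $J\subseteq[N]$, let $z_J$ be the decision made from the scenarios with indices in $J$. One evaluation of a decision map is a *call*.

*Definition 1.* (**risk and complexity**). The risk of $z$ is $V(z)=\mathbb P\{\delta:z\notin\mathcal Z_\delta\}$. A set $J$ is *reproducing* if $z_J=z_N^*$, and $\mathcal R$ denotes the family of reproducing sets. Its inclusion-minimal members are the *support sets*. The complexity is $s_N^*=\min_{J\in\mathcal R}|J|$. □

Choose positive weights $\lambda_1,\dots,\lambda_N$ with sum $\beta<1$, and let $\lambda_{\min}$ be the smallest. The probability that $r$ random deletions from $[N]$ spare a given set of size $k$ is

$$p_r(k)=\binom{N-r}{k}\Big/\binom Nk=\binom{N-k}{r}\Big/\binom Nr .$$

Put $\epsilon(N)=1$ and, for $k<N$, define $\epsilon(k)$ as the solution $v\in(0,1)$ of

$$\sum_{r=1}^{N}\lambda_r\,p_r(k)\,(1-v)^{-r}=1. \tag{1}$$

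The left-hand side increases strictly to infinity as $v\to1$. It is at most $\beta$ at $v=k/N$, since $p_r(k)\le(1-k/N)^r$. Thus the solution is unique and $\epsilon(k)>k/N$. Moreover, $\epsilon$ is nondecreasing, because $p_r(k)$ is nonincreasing in $k$.

For the *uniform weights* $\lambda_r=\beta/N$, Theorem 1 of Garatti and Campi (2021) states that, under Assumption 1,

$$\mathbb P^N\{V(z_N^*)>\epsilon(s_N^*)\}\le\beta. \tag{2}$$

This result was developed further in Garatti and Campi (2024) and, for compression schemes, in Campi and Garatti (2023). Proposition 8 of the latter implies $\epsilon(k)=O((k+1+\ln(1/\beta))/N)$ for uniform weights. General weights are the dual variables in the proof of (2), and Garatti and Campi (2026) tune them to obtain a margin of order $1/\sqrt N$ above $k/N$. Bounds for a prescribed compression size are given in Berger (2025).

For *ordered* rules, which include optimization with a fixed tie-break, Calafiore (2026) finds the exact worst-case error probability of every nondecreasing function of $s_N^*$. In particular, the probability in (2) can be arbitrarily close to $\beta$, even for linear programs. Calafiore (2027) extends these guarantees to nested families of tests.

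Thus (2) is sharp, but using it requires $s_N^*$. Without degeneracy, that is, when the support set is unique, $N$ single deletions reveal this number. In general they do not. When the decision in Example 1 is $p+1$, finding $s_N^*$ is the set cover problem (Calafiore, 2026, Example 2), which is NP-hard to approximate within any constant factor, Dinur and Steurer (2014). The established remedy is to find some support set and use its size, Campi et al. (2018); Calafiore (2026). The loss can be severe.

*Example 3.* (**a hidden support set**). Let $\Delta=[N]$, let the sample be $(1,\dots,N)$, and let $B$ be a uniformly random set of size $k<N/2$. Take the hull map of the family consisting of $\Delta$ and all sets of size below $N/2$ that do not contain $B$. Then $s_N^*=k$.

A call gives the same answer as it would without the restriction involving $B$, unless its argument has fewer than $N/2$ distinct elements and contains $B$. Any fixed set of that size contains $B$ with probability at most $2^{-k}$. A procedure making $Q$ calls therefore outputs a reproducing set of size below $N/2$ with probability at most $(Q+1)2^{-k}$. For $k=\lceil\sqrt N\rceil$, fixed $\beta$ and uniform weights, a support set found with polynomially many calls will almost always yield a bound above $1/2$, although $\epsilon(s_N^*)=O(N^{-1/2})$. □

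We show that the full strength of (2) is available without finding a small support set. The idea is to delete scenarios along the branches of a tree and follow only the branches on which the decision survives.

For $k<N$ and $r=0,\dots,N$, define, with the dependence on $k$ left implicit,

$$\rho=\frac1{1-\epsilon(k)},\qquad n_r=2^{\lceil r\log_2\rho\rceil},\qquad w_r=\frac{\rho^r}{n_r}\in\left(\tfrac12,1\right].$$

Set $L=40N^4$ and $\lambda_0=0$.

*Definition 2.* (**plan**). A plan consists of one forest for each $k=0,\dots,N-1$. Forest $k$ has $L$ trees of depth $N$, in which every node at depth $r<N$ has $n_{r+1}/n_r$ children. Each root is labeled $[N]$. Every other label is obtained by deleting one index from the parent's label, and repetitions among siblings are allowed. In a *random plan* all deletions are chosen uniformly and independently, so that all plans are equally likely. □

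Given the sample, let $D(J)=\{i\in J:J\setminus\{i\}\in\mathcal R\}$. The *score* of a node at depth $r$ with label $J$ is

$$\frac{w_r}{2}\left(\lambda_r\mathbf 1_{J\in\mathcal R}+\lambda_{r+1}\,\rho\,\frac{|D(J)|}{N-r}\right), \tag{3}$$

where the second term is omitted if $r=N$.

*Definition 3.* (**tested complexity**). Test $k$ starts with the roots of forest $k$ in a queue and a running total of zero. It repeatedly removes a node from the queue, computes $D(J)$ for its label $J$, and applies the following rules in order.

(R1) If $J\setminus D(J)$ is reproducing and has at most $k$ elements, the test *passes*.

(R2) The node's score is added to the total. If the total is at least $L$, the test *passes*.

(R3) If $D(J)\neq\emptyset$, the children whose deleted index lies in $D(J)$ join the queue.

The test stops as soon as it passes, and it *fails* if the queue is exhausted first. Tests $N-1,N-2,\dots,0$ are run in this order until one fails. The tested complexity $\hat s_N$ is the last $k$ that passed, with $\hat s_N=N$ if none did. □

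**Theorem 1.** Let $N\ge2$, let the scenarios be i.i.d., and let the decision maps satisfy Assumption 1. Define $\epsilon$ by (1), with positive weights of sum $\beta<1$.

(a) For every fixed plan and every $\mathbb P$,
$$\mathbb P^N\{V(z_N^*)>\epsilon(\hat s_N)\}\le\beta. \tag{4}$$

(b) All but a fraction $e^{-N}$ of the plans satisfy $\hat s_N\le s_N^*$ simultaneously for all consistent maps and all samples.

(c) Given $z_N^*$, computing $\hat s_N$ takes at most $300N^6/\lambda_{\min}$ calls and reads $O(N^6/\lambda_{\min})$ nodes of the plan. For uniform weights, this is at most $300N^7/\beta$ calls.

(d) For a random plan independent of the sample, and any fixed $r\in[N]$,
$$\hat s_N\le\left\lceil\frac Nr\ln\frac8{\lambda_r}\right\rceil$$
with probability at least $1-2r\,\mathbb E[V(z_{N-r}^*)]-e^{-N}$. □

For a plan as in (b), the event in (4) contains the event in (2). There is therefore a deterministic certificate that has the same confidence as (2), is never larger, and needs a number of calls polynomial in $N$ and $1/\beta$. A random plan can be generated as it is read, so the remaining work is polynomial too, counting arithmetic operations at unit cost once the values $\epsilon(k)$ are given. We do not exhibit a particular plan satisfying (b), but an unlucky plan cannot invalidate (4).

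Part (d) shows that the gain is also statistical. Take uniform weights and $\alpha\in(0,1)$, and suppose that $\mathbb E[V(z_m^*)]\le\bar v$ for $N/2\le m\le N$, where $1/N\le\bar v\le\alpha/4$. Choosing $r=\lfloor\alpha/(2\bar v)\rfloor$ gives

$$\frac{\hat s_N}{N}\le\frac{4\bar v}{\alpha}\ln\frac{8N}{\beta}+\frac1N$$

with probability at least $1-\alpha-e^{-N}$, however degenerate the problem is. No such statement holds for $s_N^*$.

*Example 4.* (**repeated scenarios**). Let $N$ be large and even, and let $\mathbb P$ be uniform on $d=\lfloor N/(4\ln N)\rfloor$ symbols. Take the hull map that returns the set of observed symbols. Then $\mathbb E[V(z_{N/2}^*)]\le N^{-2}$, and $s_N^*=d$ with probability at least $1-N^{-3}$. The certificate (2) then exceeds $d/N$, which is of order $1/\ln N$.

With uniform weights, (d) gives $\hat s_N\le\lceil2\ln(8N/\beta)\rceil$ with probability at least $1-1/N-e^{-N}$. The certificate (4) is then $O(\ln(N/\beta)/N)$. □

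The factor $1/\beta$ in (c) is costly at high confidence. Our second result shows that it cannot be avoided. A *black-box procedure* may be randomized and may know the sample, $\Delta$, $\mathcal Z$ and the sets $\mathcal Z_\delta$. It learns about the maps only through calls, which it may make on any lists of scenarios.

**Theorem 2.** Fix an integer $j\ge1$. Let $N$ be sufficiently large in terms of $j$, let $\beta=(2N)^{-j}/5$, and use uniform weights. Suppose that a black-box procedure always makes at most $Q$ calls and returns $\hat\epsilon$ such that, for all consistent maps:

(A) for every $\mathbb P$, the probability that $V(z_N^*)>\hat\epsilon$ is at most $\beta$;

(B) for every sample, $\hat\epsilon\le\epsilon(s_N^*)$ with probability at least $1/2$.

Then
$$Q>\frac18\left(\frac N{\lceil\ln N\rceil}\right)^{j+1}.$$
In particular, for no constants $c$ and $\gamma<1$ can (A) and (B) be achieved for all $N,\beta$ with $O(N^c\beta^{-\gamma})$ calls. □

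Two limitations should be noted. We have not optimized the power of $N$ in (c), and the worst-case count is not a practical running time. Also, Theorem 1 concerns functions of the form (1). We do not prove it for the further functions that Calafiore (2026) validates for ordered rules.

Several ingredients have known origins. Lemma 1 below is a multiple-deletion form of the sampling identity in Calafiore (2026, equation (8)). It rests on the comparison of sample sizes used by Garatti and Campi (2021) and Berger (2025), and it provides an e-value in the sense of Vovk and Wang (2021). The trees are splitting estimators, see Kahn and Harris (1951); Knuth (1975); Aldous and Vazirani (1994). Running the tests in a fixed order is a standard device in multiple testing, and the union bound that yields one plan for all inputs follows Adleman (1978). Limits on black-box tests of algorithmic stability are studied by Luo and Barber (2024).

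The main new step is the interplay of (R1) and (R2). Either the search exposes a small reproducing set, or degeneracy supplies enough extra score to absorb the sampling error. This is why (b) costs nothing in confidence. The next two sections contain the proofs.

## 2. PROOF OF THEOREM 1

Assumption 1 gives

$$J\in\mathcal R\iff z_J\in\mathcal Z_{\delta_i}\ \text{ for all } i\notin J. \tag{5}$$

By (5) and (ii), every superset of a reproducing set is reproducing. Hence a node whose label is not reproducing has score zero, and all ancestors of a reproducing node are reproducing.

Let $\Sigma_k$ be the sum of the scores of all nodes of forest $k$. If test $k$ passes by (R2), then $\Sigma_k\ge L$. If it fails, then it has visited every reproducing node, and $\Sigma_k<L$.

Let $u_r$ be the fraction of the subsets of $[N]$ of size $N-r$ that are reproducing. With the convention $0\cdot\infty=0$, put

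$$W=\sum_{r=1}^N\lambda_r\,u_r\,(1-V(z_N^*))^{-r}.$$

*Lemma 1.* $\mathbb E[W]\le\beta$.

*Proof.* Fix $J$ of size $N-r$. By (5) and independence, the conditional probability that $J\in\mathcal R$, given the scenarios indexed by $J$, is $(1-V(z_J))^r$. On that event $z_N^*=z_J$. Therefore

$$\mathbb E\big[\mathbf 1_{J\in\mathcal R}(1-V(z_N^*))^{-r}\big]=\mathbb P^N\{V(z_J)<1\}\le1.$$

Average over $J$, multiply by $\lambda_r$, and sum over $r$. □

**Proof of (a).** Fix the plan and a sample. Reordering the sample may change $\hat s_N$, but it leaves $z_N^*$, $s_N^*$, the $u_r$ and $W$ unchanged. Let $\phi$ be the fraction of the $N!$ orderings for which $V(z_N^*)>\epsilon(\hat s_N)$. By exchangeability, the probability in (4) equals $\mathbb E[\phi]$. By Lemma 1, it suffices to show that $\phi\le W$.

If $V(z_N^*)\le\epsilon(0)$, then $\phi=0$. Otherwise, let $k$ be the largest index with $\epsilon(k)<V(z_N^*)$. Then $k<N$ and

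$$W\ge W_k:=\sum_{r=1}^N\lambda_ru_r\rho^r .$$

Suppose first that $s_N^*\le k$. Some set of size $k$ is then reproducing, as are all its supersets, so $u_r\ge p_r(k)$. Equation (1) gives $W_k\ge1\ge\phi$.

Suppose now that $s_N^*>k$. Any ordering counted by $\phi$ has $\hat s_N\le k$, so test $k$ passes. Rule (R1) cannot apply, and thus $\Sigma_k\ge L$. Under a uniformly random ordering, each fixed set of size $N-r$ is reproducing with probability $u_r$. The forest has $Ln_r$ nodes at depth $r$, and $n_rw_r=\rho^r$. By (3), the average of $\Sigma_k$ over the orderings is

$$\frac L2\sum_{r=1}^N\lambda_r\rho^ru_r+\frac L2\sum_{r=0}^{N-1}\lambda_{r+1}\rho^{r+1}u_{r+1}=LW_k .$$

Markov's inequality gives $\phi\le W_k\le W$. □

*Remark 1.* This argument works for any $L\ge1$, and it is unchanged if $\hat s_N$ is replaced by $\min\{\hat s_N,s_N^*\}$. Since $\epsilon$ is nondecreasing, one may stop at any computational budget, declare the current test failed, and use the smaller of the resulting statistic and the size of any known support set. The confidence remains $1-\beta$. □

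**Proof of (b).** Fix $B\subset[N]$ with $|B|=k<N$. For $0\le r\le N-k$, put

$$c_r=\frac{w_r}2\left(\lambda_r+\Big(1+\frac1N\Big)\lambda_{r+1}\,\rho\,\frac{N-r-k}{N-r}\right),$$

omitting the second term if $r=N-k$. For tree $t$ of forest $k$, let $Y_t(B)$ be the sum of $c_r$ over all nodes whose label contains $B$, where $r$ is the depth of the node. Call the plan *good* if

$$\sum_{t=1}^LY_t(B)\ge L\qquad\text{for every proper subset } B \text{ of } [N]. \tag{6}$$

This condition involves neither the maps nor the sample.

*Step 1: a good plan gives $\hat s_N\le s_N^*$.* Let $s_N^*\le k<N$ and choose a reproducing set $B$ of size $k$. Suppose that test $k$ fails. It then visits every node whose label $J$ contains $B$.

At such a node, $D(J)\supseteq J\setminus B$. Equality would give $J\setminus D(J)=B$, and the test would pass by (R1). Hence, if the node has depth $r$,

$$|D(J)|\ge N-r-k+1\ge\Big(1+\frac1N\Big)(N-r-k).$$

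Its score is therefore at least $c_r$. By (6), $\Sigma_k\ge L$, which contradicts the failure of the test. All tests with $k\ge s_N^*$ thus pass.

It remains to show that a random plan is good with probability at least $1-e^{-N}$. In Steps 2–4, expectations refer to the plan only.

*Step 2: the mean.* Fix $B$ and one tree, and abbreviate $Y=Y_t(B)$ and $p_r=p_r(k)$. Define

$$a_r=\rho^rp_r,\qquad \kappa=1+\frac1{2N}.$$

Then

$$a_0=1,\qquad \sum_{r=1}^{N-k}\lambda_ra_r=1,\qquad \frac{a_{r+1}}{a_r}=\rho\,\frac{N-r-k}{N-r}\quad(r<N-k), \tag{7}$$

where the middle identity is (1). It follows that

$$n_rp_rc_r=\frac12\lambda_ra_r+\frac12\Big(1+\frac1N\Big)\lambda_{r+1}a_{r+1},$$

again without the last term if $r=N-k$.

Consider a node at depth $r$ whose label contains $B$. It has $n_l/n_r$ descendants at depth $l\ge r$, and the label of each contains $B$ with conditional probability $p_l/p_r$. The expected contribution to $Y$ of its subtree, the node itself included, is therefore

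$$g_r=\sum_{l=r}^{N-k}\frac{n_lp_l}{n_rp_r}c_l=\frac{w_r}{a_r}\left(\frac12\lambda_ra_r+\kappa\sum_{l=r+1}^{N-k}\lambda_la_l\right). \tag{8}$$

In particular, $\mathbb E[Y]=g_0=\kappa$. We claim that

$$n_rp_rg_r\le\kappa\qquad\text{and}\qquad g_r\le\kappa. \tag{9}$$

The first inequality follows from (7), (8) and $n_rp_r=a_r/w_r$. For the second, (8) gives

$$g_r\le\kappa\sum_{l=r}^{N-k}\lambda_l\frac{a_l}{a_r}.$$

If $a_r\ge1$, the sum is at most one by (7). If $a_r<1=a_0$, some ratio $a_{i+1}/a_i$ with $i<r$ is below one. These ratios are nonincreasing by (7), so $a_l\le a_r$ for all $l\ge r$, and the sum is at most $\beta<1$. This proves (9).

*Step 3: the variance.* For a node $x$ at depth $r$, set $G_x=g_r$ if its label contains $B$, and $G_x=0$ otherwise. For a non-root node $y$, let $\bar G_y$ be the conditional expectation of $G_y$ given its parent's label.

By the meaning of $g_r$, the contribution of the single node $x$ to $Y$ equals $G_x$ minus the sum of $\bar G_y$ over its children $y$. Summing over $x$ gives

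$$Y-\kappa=\sum_{y\ne\text{root}}(G_y-\bar G_y).$$

Reveal the labels one at a time, parents before children. The summands are then martingale differences, and hence orthogonal. By (9),

$$\operatorname{Var}(Y)\le\sum_{y\ne\text{root}}\mathbb E[G_y^2]=\sum_{r=1}^{N-k}n_rp_rg_r^2\le N\kappa^2 .$$

Thus $\mathbb E[Y^2]\le(N+1)\kappa^2$.

*Step 4: concentration.* Since $Y\ge0$ and $e^{-x}\le1-x+x^2/2$ for $x\ge0$, every $\theta>0$ satisfies

$$\mathbb E\big[e^{\theta(1-Y)}\big]\le\exp\Big(-\theta(\kappa-1)+\tfrac12\theta^2(N+1)\kappa^2\Big).$$

Take $\theta=(\kappa-1)/((N+1)\kappa^2)$, and note that $(\kappa-1)/\kappa=1/(2N+1)$. The $L$ trees are independent, so Markov's inequality gives

$$\Pr\Big\{\sum_{t=1}^LY_t(B)<L\Big\}\le\exp\left(-\frac{L}{2(N+1)(2N+1)^2}\right)\le e^{-2N}.$$

The last step uses $L=40N^4$ and $2(N+1)(2N+1)^2\le19N^3$ for $N\ge2$. There are fewer than $2^N$ sets $B$, so (6) fails with probability at most $2^Ne^{-2N}\le e^{-N}$. □

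**Proof of (c).** Every visited node is reproducing. If it is not a root, its score is at least $\lambda_{\min}/4$. The total is below $L$ before the last visit, so one test visits at most

$$L+\frac{4L}{\lambda_{\min}}+1\le\frac{5L}{\lambda_{\min}}$$

nodes, where we used $1/\lambda_{\min}>N\ge2$. Each visit takes at most $N+1$ calls, and there are at most $N$ tests. The number of calls is thus at most $5LN(N+1)/\lambda_{\min}\le300N^6/\lambda_{\min}$.

The $b=n_{r+1}/n_r$ children of a node are read only if $D(J)\ne\emptyset$ and the updated total is below $L$. Since $w_r\rho=w_{r+1}b\ge b/2$, such a node has score at least $b\lambda_{\min}/(4N)$. One test therefore reads at most $4NL/\lambda_{\min}$ nodes besides its roots, which gives the stated bound. □

**Proof of (d).** By (5),

$$\mathbb E[1-u_r]=\mathbb E\big[1-(1-V(z_{N-r}^*))^r\big]\le r\,\mathbb E[V(z_{N-r}^*)].$$

Hence $u_r\ge1/2$ except with probability at most $2r\,\mathbb E[V(z_{N-r}^*)]$. Fix a sample with $u_r\ge1/2$.

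In each random tree, the fraction of depth-$r$ nodes that are reproducing lies in $[0,1]$ and has mean $u_r$. By Hoeffding's inequality, the average of these fractions over a forest is below $1/4$ with probability at most $e^{-L/8}$. So, except with probability $Ne^{-L/8}\le e^{-N}$, all $k<N$ satisfy

$$\Sigma_k\ge\frac{Ln_r}{4}\cdot\frac{w_r\lambda_r}{2}=\frac{L\lambda_r\rho^r}{8}\ge\frac{L\lambda_r}{8}\,e^{kr/N},$$

where the last inequality follows from $\epsilon(k)>k/N$. Every test with $k\ge(N/r)\ln(8/\lambda_r)$ then passes. This completes the proof of Theorem 1. □

## 3. PROOF OF THEOREM 2

We construct a map whose risk is occasionally very large, and show that few calls cannot distinguish it from a map with a hidden reproducing set.

Put $h=\lceil\ln N\rceil$ and $d=N-j+1$, and choose a prime $q$ with $N\le q\le2N$. Take $N$ so large that

$$j<h<N,\qquad d\ge3,\qquad \binom hj\le\frac{N-1}{8},\qquad \beta\,h!>N .$$

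The last condition holds eventually because $h!$ grows faster than every power of $N$. Suppose, for a contradiction, that $Q\le\frac18(N/h)^{j+1}$.

For $k=N-h$ and $v=1-1/q$, the term $r=h$ of (1) equals $(\beta/N)\,q^h/\binom Nh$, which is at least $\beta h!/N>1$. Therefore

$$\epsilon(N-h)<1-\frac1q . \tag{10}$$

*The two maps.* Let $\Delta=\mathbb F_q^d$, and let $\mathbb P$ be uniform. By a hyperplane we mean a linear subspace of dimension $d-1$. Let $\mathcal C$ consist of $\Delta$, the hyperplanes, and all subsets whose span has dimension at most $d-2$. This family is closed under intersection. Let $M$ be its hull map, as in Example 2. If the sample spans a hyperplane, then $M$ returns that hyperplane, whose risk is $1-1/q$.

Fix a hyperplane $H$. Draw $\delta_1,\dots,\delta_N$ independently and uniformly from $H$, and independently draw a uniform subset $I\subset[N]$ of size $h$. Define

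$$B=\{\delta_i:i\notin I\},\qquad \mathcal C'=\{C\in\mathcal C:\ B\not\subseteq C\ \text{ or }\ H\subseteq C\}.$$

The family $\mathcal C'$ contains $H$ and $\Delta$. It is closed under intersection, because two members that both contain $B$ both contain $H$. Its hull map $M'$ returns $H$ on $B$ and on the whole sample, so the complexity of the sample under $M'$ is at most $N-h$. By (B), the procedure run with $M'$ returns $\hat\epsilon\le\epsilon(N-h)$ with probability at least $1/2$.

*Comparison of the runs.* Run the procedure with $M$ and with $M'$, using the same sample and the same random choices. Since $\mathcal C'\subseteq\mathcal C$, the maps agree on a call whenever the answer of $M$ belongs to $\mathcal C'$. For an answer $C$ of $M$, put $T(C)=\{i:\delta_i\notin C\}$. Consider two events:

- $E_1$: for some $T\subseteq I$ with $|T|=j$, the vectors $\delta_i$, $i\notin T$, do not span $H$;
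- $E_2$: some answer $C$ in the run with $M$ satisfies $T(C)\subseteq I$ and $|T(C)|\ge j+1$.

A list of $N-j=d-1$ independent uniform vectors of $H$ fails to span $H$ with probability at most $\sum_{i\ge1}q^{-i}=1/(q-1)$. Hence $\Pr(E_1)\le\binom hj/(q-1)\le1/8$.

The run with $M$ is independent of $I$, and a fixed set of at least $j+1$ indices lies in $I$ with probability at most $(h/N)^{j+1}$. Hence $\Pr(E_2)\le Q(h/N)^{j+1}\le1/8$.

Suppose that some answer $C$ in the run with $M$ is not in $\mathcal C'$. Then $B\subseteq C$, so $T(C)\subseteq I$. Also $H\not\subseteq C$. The only members of $\mathcal C$ that contain a spanning set of $H$ are $H$ and $\Delta$, so the vectors $\delta_i$, $i\notin T(C)$, do not span $H$. If $|T(C)|\le j$, enlarging $T(C)$ within $I$ to size $j$ shows that $E_1$ occurs. Otherwise $E_2$ occurs.

Outside $E_1\cup E_2$, therefore, the two runs coincide and the sample spans $H$. With probability at least $1/2-1/8-1/8=1/4$, the sample spans $H$ and the run with $M$ returns $\hat\epsilon\le\epsilon(N-h)$. By (10), this value is below the risk.

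*The error probability.* Now draw the sample from $\mathbb P^N$. It lies in a given hyperplane $H$ with probability $q^{-N}$, and conditionally on this it has the law used above. There are at least $q^{d-1}$ hyperplanes, and the events that the sample spans them are disjoint. For the map $M$, it follows that

$$\Pr\{V(z_N^*)>\hat\epsilon\}\ge\frac14\,q^{d-1-N}=\frac14\,q^{-j}\ge\frac14(2N)^{-j}>\beta .$$

This contradicts (A) and proves the bound on $Q$. The last assertion of the theorem follows by choosing $j$ with $j+1>c+\gamma j$ and letting $N\to\infty$. □
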